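# On the consistency of the principal component functional depth: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consistency theorem of Armaut, Diel and Laloë for the *Principal Component functional Depth* (PCD), under weaker assumptions. In a suitable basis of the empirical principal subspace, the problem reduces to the uniform continuity of one fixed function of $J+1$ real variables. The same reduction gives a single rate of convergence, uniform over the whole space. For the 1-Wasserstein distance and four finite moments, it equals the original pointwise rate and is at least as fast as the original uniform rate. For some other parameters, the original exponents hold only under a reading of the assumptions that forces the depth to vanish. We show that our exponent is the best possible for all parameters.

*Key words and phrases.* Depth function; FPCA; polar decomposition; Wasserstein distance.

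## Introduction

A statistical depth orders the points of a space from the center of a distribution outwards. Axioms for such orderings were given by Zuo and Serfling [14] in finite dimension, and by Nieto-Reyes and Battey [11] and Gijbels and Nagy [8] for functional data. Mosler and Polyakova [10] proposed to measure the depth of a curve through its first principal component scores. The PCD of Armaut, Diel and Laloë [1] multiplies a generic depth of the first $J$ scores by a penalty on the part of the curve that the scores miss.

The main result of [1] is the pointwise and uniform consistency of the sample PCD (Theorem 2.6 there), together with rates (Theorem 2.7 there). The proof, which is the only one we know, studies the joint regularity of a functional of the curve, the basis and the distribution. It then builds a convergent empirical basis by a Gram–Schmidt induction, using limit theorems for eigenprojectors [3].

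In this note, one explicit formula for the basis replaces the induction, the discussion of multiple eigenvalues and those limit theorems. A triangle inequality replaces the regularity lemma. It leaves one function, independent of the sample, to be evaluated at two nearby points. Consistency follows because this function is continuous and vanishes at infinity, and the rate follows by splitting its increment into three terms.

The tools are classical. The basis comes from the polar alignment of two subspaces, estimated by the argument of Davis and Kahan [4]; see also [13], and [2] for the second-order bound. We reprove what we need. From [1] we keep three ideas: changing the basis of the empirical subspace, moving a point by translating the distribution, and using the Wasserstein bounds of Fournier and Guillin [7]. No result of [1] is used.

We recover Theorem 2.6 of [1] in full. Theorem 2.7 of [1] needs more care. Read literally, it is true, but only the zero depth satisfies its assumptions. Read so as to include the intended examples, it is false for some parameters. We prove it whenever it is true, and give the optimal exponent in all cases.

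Section 1 fixes the assumptions. Section 2 constructs the basis and states the theorems, which are proved in Appendix A. Section 3, which these proofs do not use, shows that the exponent is optimal. Section 4 concludes.

## 1. Preliminary: multivariate depths and empirical measures

Fix an integer $J\ge1$ and real numbers $p\ge1$ and $\beta>0$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for Hilbert space and operator norms. Let $\mathscr P_p$ be the set of laws on $\mathbb R^J$ with a finite $p$-th moment, with the distance
$$W_p(Q,Q')=\inf_{Y\sim Q,\ Y'\sim Q'}\big(\mathbb E|Y-Y'|^p\big)^{1/p}.$$
The image of $Q$ under a map $T$ is written $TQ$, and its translate by $h$ is written $Q+h$.

Throughout, a *depth* is a function $D:\mathbb R^J\times\mathscr P_p\to[0,\infty)$ such that
$$D(Tz,TQ)=D(z,Q)\quad\text{for every isometry }T\text{ of }\mathbb R^J.\tag{1.1}$$
Property **P-1** of [1] is stronger, since it also requires (1.1) for dilations. A special case of (1.1) is
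$$D(z+h,Q)=D(z,Q-h).\tag{1.2}$$

**Definition 1.1.** For $\mu\in\mathscr P_p$, we consider the following properties of $D$ *at* $\mu$.

- **P-4:** $D(z,\mu)\to0$ as $|z|\to\infty$.
- **P-6:** for each $z$, $D(z,Q)\to D(z,\mu)$ as $W_p(Q,\mu)\to0$.
- **P-6U:** the convergence in **P-6** is uniform in $z$.
- **A1:** there is $M$ such that $D(z,\mu)\le M/(1+|z|^{2\beta})$ for all $z$.
- **A2:** there is $M'$ such that $\sup_z|D(z,Q)-D(z,\mu)|\le M'\,W_p(Q,\mu)$ for all $Q$ near $\mu$.

In [1] these properties are required at every law, with $M$ continuous in the law. We need them at one law only. Continuity for the weak topology, as assumed in [1], implies continuity for $W_p$. We take depths to be nonnegative and the limit in **P-4** to be zero, as in [14] and in the proofs of [1].

We use three standard facts on i.i.d. samples. Here $\mu_n$ is the empirical measure of $n$ points drawn from $\mu\in\mathscr P_p$.

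- **(F1)** Averages of integrable i.i.d. variables in a separable Hilbert space converge a.s. to their mean [9, Corollary 7.10].
- **(F2)** $W_p(\mu_n,\mu)\to0$ a.s. Indeed, $\mu_n$ converges weakly [5, Theorem 11.4.1] and its $p$-th moment converges, which suffices [12, Theorem 6.9].
- **(F3)** If $\mu$ has a finite moment of order $q>2p$, then by [7, Theorem 1],
$$\mathbb E\,W_p(\mu_n,\mu)^p\le C\big(n^{-1/2}\log(1+n)+n^{-p/J}\big).$$

## 2. The principal component depth and its estimator

### 2.1. The depth

Let $X$ be a random element of $H=\mathbb L^2[0,1]$ with law $P$ and $\mathbb E\|X\|^{2\vee p}<\infty$. Let $m$ be its mean and $K$ its covariance operator, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $e_j$. Put $\sigma^2=\sum_j\lambda_j=\mathbb E\|X-m\|^2$. As in [1], we assume
$$g:=\lambda_J-\lambda_{J+1}>0.$$

A *frame* of a $J$-dimensional subspace of $H$ is a linear isometry from $\mathbb R^J$ onto it. Thus $Uz=\sum_{j\le J}z_je_j$ is a frame of $L=\operatorname{Span}(e_1,\dots,e_J)$, and $\Pi=UU^*$ is the orthogonal projector onto $L$. From now on, $\mu$ is the law of $U^*X$. The depth of [1] is
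$$\mathrm{PCD}^J(x,P)=D(U^*x,\mu)\;w\!\left(\frac{\|(I-\Pi)(x-m)\|}{\sigma}\right),\qquad w(r)=\frac1{1+r^{2\beta}}.$$
By (1.1), the value is the same if the scores are centered, as they are in [1], or if $U$ is replaced by another frame of $L$.

Let $P_n$ be the empirical measure of independent copies $X_1,\dots,X_n$ of $X$, and let $m_n,K_n,\lambda_j^n,\sigma_n,L_n,\Pi_n$ be the corresponding objects.

### 2.2. A frame of the empirical subspace

**Proposition 2.1.** *If $\eta:=\|K_n-K\|\le g/3$, then $\lambda_J^n>\lambda_{J+1}^n$, and $L_n$ has a frame $U_n$ such that*
$$\|U_n-U\|\le 3\eta/g,\qquad \|U_n^*U-I\|\le(3\eta/g)^2.$$

*Proof.* The min-max principle gives $|\lambda_j^n-\lambda_j|\le\eta$, hence the first claim. Put $B=(I-\Pi_n)U$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_J)$. Since $KU=U\Lambda$ and $K_n$ commutes with $\Pi_n$,
$$B\Lambda=K_nB+(I-\Pi_n)(K-K_n)U.$$
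The range of $B$ lies in $L_n^\perp$, where $K_n$ has norm $\lambda_{J+1}^n$. Therefore
$$\lambda_J\|B\|\le\|B\Lambda\|\le(\lambda_{J+1}+\eta)\|B\|+\eta,$$
and $\|B\|\le3\eta/(2g)\le1/2$. We may thus define
$$S=(U^*\Pi_nU)^{1/2}=(I-B^*B)^{1/2},\qquad U_n=\Pi_nUS^{-1}.$$
Then $U_n^*U_n=I$, $U_n^*U=S$ and $U-U_n=B+U_n(S-I)$. Both bounds follow from $\|S-I\|\le\|B\|^2$. □

### 2.3. Sample depth consistency

Set
$$\Delta_n(x)=\big|\mathrm{PCD}^J(x,P_n)-\mathrm{PCD}^J(x,P)\big|.$$
If $\sup_x\Delta_n(x)$ is not measurable, probabilities involving it are understood as outer probabilities.

**Theorem 2.2.** *In the setting of Section 2.1:*

1. *if $D$ satisfies **P-6** at $\mu$, then almost surely $\Delta_n(x)\to0$ for all $x\in H$;*
2. *if $D$ satisfies **P-4** and **P-6U** at $\mu$, then almost surely $\sup_{x\in H}\Delta_n(x)\to0$.*

With $p=2$, this contains Theorem 2.6 of [1].

**Theorem 2.3.** *In the setting of Section 2.1, suppose that $D$ satisfies **A1** and **A2** at $\mu$, and that $\mathbb E\|X\|^q<\infty$ for some $q>2p$. Put*
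$$\gamma=1\wedge2\beta,\qquad\rho=\frac12\wedge\Big(1-\frac2q\Big),\qquad\alpha=\gamma\rho\wedge\frac1{2p}\wedge\frac1J.$$
*Then, for every $\epsilon>0$, $\ n^{\alpha-\epsilon}\sup_{x\in H}\Delta_n(x)\to0$ in probability.*

In place of $\alpha$, Theorem 2.7 of [1] has the exponents
$$\frac12\wedge\frac pJ\wedge\beta\quad\text{(pointwise)},\qquad\frac{\beta}{1+2\beta}\wedge\frac pJ\quad\text{(uniform)}.\tag{2.1}$$
For $p=1$ and $q\ge4$, $\alpha$ equals the first and larger of these, so Theorem 2.3 gives both conclusions at once.

For other parameters, (2.1) can exceed $\alpha$. For instance, $p=J=2$, $\beta=1$ and $q=5$ give $1/2$ and $1/3$, whereas $\alpha=1/4$. There are two causes. The bounds of [7] concern $W_p^p$, but are applied in [1] to $W_p$. Also, the central limit theorem for $K_n$ needs four moments, which $q>2p$ does not always provide.

The literal statement of [1] is nevertheless true, for the following reason.

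**Proposition 2.4.** *If $D$ satisfies **P-1**, dilations included, and satisfies **A1** and **A2** at every law of $\mathscr P_p$, then $D=0$. Hence $\Delta_n=0$, and the rates (2.1) hold.*

*Proof.* Let $Y\sim Q$, and let $Q_t$ be the law of $t(Y-z)$. Then $D(z,Q)=D(0,Q_t)$, which tends to $D(0,\delta_0)$ as $t\downarrow0$ by **A2** at $\delta_0$. So $D$ is constant, and the constant is zero by **A1**. □

There are two natural ways to read the assumptions so that they have content.

- **(R1)** Only isometry invariance is required, and **A1**, **A2** hold at every law of $\mathscr P_p$. This fits the proof in [1] and its example of the Euclidean depth.
- **(R2)** Dilations are included, and **A1**, **A2** hold at every law of $\mathscr P_p$ not carried by a hyperplane. This fits the Mahalanobis depth.

Theorem 2.3 covers both readings, since $\mu$ has an invertible covariance matrix. Section 3 shows that under either one no exponent larger than $\alpha$ is valid, even at a fixed point. So each rate in (2.1) either follows from Theorem 2.3 or is false under both readings.

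## 3. Illustrations: optimality of the exponent

**Proposition 3.1.** *Fix $J,p,\beta$, $q>2p$ and $a>\alpha$. Under each of (R1) and (R2), there are a depth $D$, a law $P$ and a point $x$ such that $n^a\Delta_n(x)$ does not tend to $0$ in probability. The law $P$ has a continuous covariance function, a finite $q$-th moment and $\lambda_J>\lambda_{J+1}$.*

*Proof.* Let $(e_j)$ be the trigonometric basis. In each example below, $X$ is centered and $L=\operatorname{Span}(e_1,\dots,e_J)$. The laws in the first two examples are those used in [7] to show that the Wasserstein rates are sharp.

*The depth.* For $Y\sim Q\in\mathscr P_p$, put $b=\mathbb EY$. Under (R1) put $s=1$. Under (R2) put $s=c\,(\mathbb E|Y-b|^p)^{1/p}$, with $c$ chosen so that $s=1$ when $Q=\mu$. Let $\bar Q$ be the law of $(Y-b)/s$, and let $d(Q)=\inf_OW_p(O\bar Q,\mu)$, where $O$ ranges over the orthogonal matrices. For $\kappa\in\{0,1\}$, define
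$$D(z,Q)=\frac{\phi\big((z-b)/s\big)}{1+\kappa\,d(Q)},\qquad\phi(y)=(1\vee|y|)^{-2\beta},$$
with $D(z,Q)=\mathbf 1_{z=b}$ if $s=0$.

This function has the required invariance, is maximal at $b$, and is nonincreasing along rays from $b$. Where $s>0$, **A1** holds with a continuous $M$, because
$$1+|z|\le(1+|b|+s)\big(1\vee|z-b|/s\big).$$
On the same set, $b,s,\bar Q$ and $d$ are locally Lipschitz in $Q$, by Minkowski's inequality. Since $(1+|y|)|\nabla\phi(y)|$ is essentially bounded, $\phi((z-b)/s)$ is locally Lipschitz in $(b,s)$, uniformly in $z$. This gives **A2**.

For $\kappa=1$, we have $\mathrm{PCD}^J(0,P)=1$. If moreover $X\in L$, then $L_n=L$ for large $n$. Writing $\mu_n=U^*P_n$, we get
$$\Delta_n(0)\ge1-\frac1{1+d(\mu_n)}\ge\frac{1\wedge d(\mu_n)}2.\tag{3.1}$$

*Case $a>1/J$.* Take $\kappa=1$ and $X=UY$, with $Y$ uniform on $[-1,1]^J$. For a small $c'>0$, any $n$ balls of radius $c'n^{-1/J}$ carry at most half of the mass of $\mu$. As $O\bar\mu_n$ has at most $n$ atoms, $d(\mu_n)\ge c'n^{-1/J}/2$. Apply (3.1).

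*Case $a>1/(2p)$.* Take $\kappa=1$ and $X=UY$, with $Y$ uniform on $\{-1,1\}^J$. Let $F_n$ be the empirical frequency of a fixed vertex. For large $n$, the measure $O\bar\mu_n$ has $2^J$ atoms, one of which has mass $F_n$.

Consider the balls of radius $1/2$ around the vertices. If one of them contains no atom, transport to $\mu$ costs at least $2^{-p-J}$. Otherwise each contains exactly one atom, and a mass of at least $|F_n-2^{-J}|$ must travel a distance of at least $1$. Hence
$$d(\mu_n)^p\ge2^{-p-J}\wedge|F_n-2^{-J}|.$$
Apply (3.1) and the central limit theorem.

*Remaining case: $\gamma\rho<a\le1/2$.* Take $\kappa=0$ and
$$X=R\big(\xi_1e_1+\dots+\xi_Je_J+\tfrac12\xi_{J+1}e_{J+1}\big),$$
where the $\xi_j$ are uniform signs, $\mathbb ER^2=1$, and all variables are independent. If $q\ge4$, let $R=1$ and $\theta=1/2$. If $q<4$, let $R$ be a Pareto variable of index $\tau\in(q,4)$, and put $\theta=1-2/\tau$. Taking $\tau$ close to $q$, we have $\gamma\theta<a$ in both cases.

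When $q<4$, the centered variables $R^2-1$ and $R^2\xi_j\xi_k$ ($j\ne k$) have power tails of index $\tau/2\in(1,2)$. By the stable limit theorem [6, Section XVII.5], their sample means, multiplied by $n^\theta$, have nondegenerate limit laws. When $q\ge4$, the first variable is zero and the central limit theorem applies to the others. In particular, $\|K_n-K\|=O_{\mathbb P}(n^{-\theta})$. Also $\|m_n\|=O_{\mathbb P}(n^{-1/2})$.

Let $v_n$ be the normalization of $(I-\Pi_n)e_{J+1}$. It spans the orthogonal complement of $L_n$ in $\operatorname{Span}(e_1,\dots,e_{J+1})$, so it is an eigenvector of $K_n$ with eigenvalue $\lambda_{J+1}^n\to1/4$. By Proposition 2.1, $\|v_n-e_{J+1}\|=O_{\mathbb P}(n^{-\theta})$.

At the points $x=\pm e_1/2$ and $x=e_{J+1}$, we have $|U^*x|<1$. The factor $D$ therefore equals $1$ for $P$, and also for $P_n$ when $n$ is large. Thus
$$\Delta_n(x)=|w(r_n)-w(r)|,\qquad r=\frac{|\langle e_{J+1},x\rangle|}{\sigma},\qquad r_n=\frac{|\langle v_n,x-m_n\rangle|}{\sigma_n}.$$

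Suppose $\beta\le1/2$. At $x=\pm e_1/2$ we have $r=0$, so $\Delta_n(x)=(1+o(1))\,r_n^\gamma$. The two values of $r_n$ add up to at least $|\langle v_n,e_1\rangle|/\sigma_n$, and
$$(\lambda_{J+1}^n-1)\langle v_n,e_1\rangle=\langle v_n,(K_n-K)e_1\rangle=\frac1{2n}\sum_{i=1}^nR_i^2\xi_{i,1}\xi_{i,J+1}+o_{\mathbb P}(n^{-\theta}).$$
So $n^{\gamma\theta}\Delta_n(x)$ cannot tend to $0$ in probability at both points.

Suppose $\beta>1/2$. Then $\gamma=1$, so $\rho<1/2$ and $q<4$. Take $x=e_{J+1}$, for which $r=1/\sigma$. Since $\langle v_n,e_{J+1}\rangle=1-\frac12\|v_n-e_{J+1}\|^2$ and $\theta<1/2$,
$$r_n=\frac1{\sigma_n}+o_{\mathbb P}(n^{-\theta}),\qquad\text{while}\qquad\frac{\sigma_n^2}{\sigma^2}-1=\frac1n\sum_{i=1}^n(R_i^2-1)+O_{\mathbb P}(n^{-1}).$$
As $w'(1/\sigma)\ne0$, $n^\theta\Delta_n(x)$ has a nonzero limit in law. □

## 4. Conclusion and perspectives

Consistency of the sample PCD requires only isometry invariance of the multivariate depth and its regularity at the law of the scores. Under **A1** and **A2**, the best general exponent is the same at one point as over the whole space. Particular depths can converge faster, as Remark A.1 shows for the Mahalanobis depth. It would be useful to know which other classical depths avoid the Wasserstein terms $1/(2p)$ and $1/J$.

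## References

[1] S. Armaut, R. Diel, and T. Laloë. On a definition of a functional depth through finite projections: a FPCA approach. Preprint.

[2] J. Cape, M. Tang, and C. E. Priebe. The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. *The Annals of Statistics*, 47(5):2405–2439, 2019.

[3] J. Dauxois, A. Pousse, and Y. Romain. Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference. *Journal of Multivariate Analysis*, 12(1):136–154, 1982.

[4] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46, 1970.

[5] R. M. Dudley. *Real Analysis and Probability*. Cambridge University Press, 2002.

[6] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

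[7] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162(3-4):707–738, 2015.

[8] I. Gijbels and S. Nagy. On a general definition of depth for functional data. *Statistical Science*, 32(4):630–639, 2017.

[9] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[10] K. Mosler and Y. Polyakova. General notions of depth for functional data. arXiv:1208.1981, 2012, revised 2018.

[11] A. Nieto-Reyes and H. Battey. A topologically valid definition of depth for functional data. *Statistical Science*, 31(1):61–79, 2016.

[12] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[13] Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2):315–323, 2015.

[14] Y. Zuo and R. Serfling. General notions of statistical depth function. *The Annals of Statistics*, 28(2):461–482, 2000.

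## Appendix A. Proof of main theorems 2.2 and 2.3

Both proofs start from the same reduction. Translating $X$ and $x$, we may assume $m=0$. Then
$$K_n=\frac1n\sum_{i}X_i\otimes X_i-m_n\otimes m_n,\qquad\sigma_n^2=\frac1n\sum_i\|X_i\|^2-\|m_n\|^2.$$
Applying (F1) to $X$, to $\|X\|^2$ and to the Hilbert–Schmidt operator $X\otimes X$ gives
$$\eta_n:=\|m_n\|+\|K_n-K\|+|\sigma_n^2-\sigma^2|\longrightarrow0\quad\text{a.s.}$$
We work on the almost sure event where, in addition, $\frac1n\sum_i\|X_i\|^p\to\mathbb E\|X\|^p$ and (F2) holds for $\mu_n=U^*P_n$. Below, $n$ exceeds a threshold that does not depend on $x$, and the constants $C$ depend only on $D,P,p,\beta$.

Take $U_n$ from Proposition 2.1, and let $\nu_n=U_n^*P_n$. Coupling $U_n^*X_i$ with $U^*X_i$ gives
$$W_p(\nu_n,\mu)\le C\eta_n+W_p(\mu_n,\mu)\longrightarrow0.\tag{A.1}$$
For $x\in H$, put
$$z=U^*x,\qquad r=\frac{\|(I-\Pi)x\|}\sigma,\qquad z_n=U_n^*x,\qquad r_n=\frac{\|(I-\Pi_n)(x-m_n)\|}{\sigma_n}.$$
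Then $\|x\|\le|z|+\sigma r$. Since $\|\Pi_n-\Pi\|\le2\|U_n-U\|\le C\eta_n$, we also have
$$|z_n-z|\le C\eta_n\|x\|,\qquad|r_n-r|\le C\eta_n(1+\|x\|).\tag{A.2}$$
Finally, let $f=D(\cdot,\mu)$ and $G(z,r)=f(z)w(r)$. The population depth of $x$ is $G(z,r)$, and its sample depth is $D(z_n,\nu_n)w(r_n)$. As $w\le1$,
$$\Delta_n(x)\le\|D(\cdot,\nu_n)-f\|_\infty+|G(z_n,r_n)-G(z,r)|.\tag{A.3}$$

**Proof of Theorem 2.2.** (1) Fix $x$. By (A.2), $z_n\to z$ and $w(r_n)\to w(r)$. By (1.2), (A.1) and **P-6**,
$$D(z_n,\nu_n)=D(z,\nu_n+z-z_n)\longrightarrow f(z).$$

(2) The first term of (A.3) tends to $0$ by (A.1) and **P-6U**. The function $f$ is continuous by (1.2) and **P-6U**, and vanishes at infinity by **P-4**. The function $w$ has both properties, hence so does $G$.

Write $u=(z,r)$ and $u_n=(z_n,r_n)$. By (A.2), $|u_n-u|\le C\eta_n(1+|u|)$. Fix $t\ge1$. On $\{|u|\le t\}$, uniform continuity gives $G(u_n)-G(u)\to0$ uniformly. On $\{|u|>t\}$, we have $|u_n|\ge t/2$. Thus
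$$\limsup_n\ \sup_x|G(u_n)-G(u)|\le2\sup_{|v|\ge t/2}G(v),$$
and we let $t\to\infty$. □

**Proof of Theorem 2.3.** We first show that
$$\sup_x\Delta_n(x)\le C\big(\eta_n^\gamma+W_p(\mu_n,\mu)\big).\tag{A.4}$$
The first term of (A.3) obeys this bound by **A2** and (A.1).

For the second term, note that $f$ is Lipschitz, by (1.2) and **A2**. Being bounded, it is also $\gamma$-Hölder. Moreover, for $z\in\mathbb R^J$ and $r,s\ge0$,
$$f(z)\le\frac C{(1+|z|)^\gamma},\qquad w(r)\le\frac C{(1+r)^\gamma},\qquad|w(s)-w(r)|\le C\Big(\frac{|s-r|}{1+r}\Big)^\gamma.\tag{A.5}$$
The first two bounds follow from **A1** and $\gamma\le2\beta$. For the third, we may assume $|s-r|\le(1+r)/4$, since $w$ is bounded. If $r\le1$, use that $w$ is $\gamma$-Hölder on $[0,2]$. If $r>1$, use $s\ge r/2$ and $|w'(t)|\le2\beta/t$.

Put $y=U_n^*Uz$. Then $z_n-y=(U_n-U)^*(I-\Pi)x$, so Proposition 2.1 gives
$$|z_n-y|\le C\eta_nr,\qquad|y-z|\le C\eta_n^2|z|.$$
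Now
$$|G(z_n,r_n)-G(z,r)|\le f(z_n)\,|w(r_n)-w(r)|+w(r)\,|f(z_n)-f(y)|+|f(y)-f(z)|,$$
and each of the three terms is at most $C\eta_n^\gamma$.

- From $\|x\|\le|z_n|+C\eta_n\|x\|+\sigma r$ we get $1+\|x\|\le C(1+|z_n|)(1+r)$. By (A.2) and (A.5), the first term is at most $Cf(z_n)\,\eta_n^\gamma(1+|z_n|)^\gamma\le C\eta_n^\gamma$.
- The second term is at most $Cw(r)(\eta_nr)^\gamma\le C\eta_n^\gamma$.
- If $\eta_n|z|\le1$, the third term is at most $C\eta_n^2|z|\le C\eta_n$. Otherwise $|y|\ge|z|/2\ge1/(2\eta_n)$, and both $f(y)$ and $f(z)$ are at most $C\eta_n^\gamma$.

This proves (A.4). It remains to estimate its two random terms.

Let $k=2\wedge(q/2)$, so that $\rho=1-1/k$. Each of the Hilbert-valued variables $Y=X$, $\|X\|^2$ and $X\otimes X$ satisfies $\mathbb E\|Y\|^k<\infty$. Split $Y$ according to whether $\|Y\|\le t:=n^{1/k}$. Bounding the first part by its variance and the second by its mean norm gives
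$$\mathbb E\Big\|\frac1n\sum_iY_i-\mathbb EY\Big\|\le\Big(\frac{t^{2-k}\,\mathbb E\|Y\|^k}n\Big)^{1/2}+2t^{1-k}\,\mathbb E\|Y\|^k=O(n^{-\rho}).$$
Hence $\eta_n^\gamma=O_{\mathbb P}(n^{-\gamma\rho})$. By (F3) and Markov's inequality,
$$W_p(\mu_n,\mu)=O_{\mathbb P}\big(n^{-1/(2p)}\log n+n^{-1/J}\big).$$
Inserting these two estimates in (A.4) proves the theorem. □

**Remark A.1.** The bound $C\eta_n^\gamma$ on the second term of (A.3) uses only that $f$ is Lipschitz and that $f(z)\le C(1+|z|)^{-\gamma}$. Both conditions hold for the Mahalanobis depth $1/(1+\ell^2)$, where $\ell$ is the Mahalanobis distance from $z$ to the mean.

The mean $U_n^*m_n$ and covariance $U_n^*K_nU_n$ of $\nu_n$ are within $C\eta_n$ of those of $\mu$. Replacing $\mu$ by $\nu_n$ therefore changes $\ell$ by at most $C\eta_n(1+\ell)$. By the last bound in (A.5), taken with $\beta=1$, the first term of (A.3) is at most $C\eta_n$. So for this depth, four finite moments give
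$$\sup_x\Delta_n(x)=O_{\mathbb P}\big(n^{-(\beta\wedge\frac12)}\big)$$
for every $J$, and both rates in (2.1) hold.
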